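# TIME TO BUILD AS A SINGLE STOPPING PROBLEM, WITH AN EXACT SOLUTION OF THE CAPACITY EXPANSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A project with time to build advances at a bounded rate, and may be suspended and resumed at no cost while demand evolves at random. We show that, under monotonicity, continuity and integrability conditions on the rewards, the option to suspend can be eliminated exactly. The value function is a fixed linear transform of the value of one optimal stopping problem, in which construction can be abandoned but not interrupted and demand is replaced by a dual process. It is optimal, in a relaxed sense, to build while the stopping value is positive. The dual is the demand itself for Lévy processes and for nondecreasing, stochastically monotone processes. It is a Darboux transform for one-dimensional diffusions with inaccessible endpoints, the upper one natural. For the capacity expansion problem with compound Poisson demand and convex costs of polynomial growth, we obtain all optimal policies and a necessary and sufficient condition for existence. We also show that the two classes of policy previously considered do not suffice.

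**Key words.** capacity expansion, time to build, piecewise deterministic Markov process, optimal stopping, intertwining

**AMS subject classifications.** 93E20, 60G40, 60J25

## 1. Introduction

This paper concerns investment problems in which construction has a maximum speed and the return arrives in lumps, as stages or plants are completed. The controller must decide when to build and when to wait. These problems are not convex in the amount invested. Their optimal policies are described by free boundaries that can be crossed repeatedly in both directions.

Two models are classical. In the capacity expansion problem of Davis, Dempster, Sethi, and Vermes [9], an unending sequence of plants is built to meet compound Poisson demand, so that the state is a piecewise deterministic Markov process (PDP). In the model of Majd and Pindyck [12], one project is built while its value follows a geometric Brownian motion.

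The method of [9] assumes that the optimal policy belongs to one of two classes, called "invest until complete" (IUC) and "follow realized demand" (FRD). An example there shows that an optimal policy may fail to exist. Almudevar [1] avoids the structural assumption through a discrete time algorithm whose actions are trajectory segments. To obtain an optimal policy he forbids stopping within a fixed distance of completion. This leaves open what the optimal policy of the unconstrained problem is, when it exists, and whether the two classes are exhaustive. The model of [12] has been treated numerically, with a boundary condition corrected by Milne and Whalley [15].

We show that the waiting periods can be removed from both problems and from a large class containing them. Let $\Lambda(x,\cdot)$ be the law of the maximum of demand, started at $x$, up to an independent exponential time whose rate is the discount rate. Suppose that the reward is $\Lambda\gamma$ with $\gamma$ nondecreasing in demand. This holds, for instance, if a new plant adds more to the profit flow when demand is higher. Subject to continuity and integrability conditions, we prove that the value function is

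$$V=\Lambda m .$$

Here $m$ is the value of building at full speed, with reward $\gamma$ and a single option to abandon, when demand is replaced by a dual process whose transition function is intertwined with that of demand by $\Lambda$. The optimal rule is to build when $m>0$. The project may be a general Markov process in the amount of work done, so random costs and infinitely many plants are allowed. We construct the dual for the three classes of demand named in the abstract.

Representing a reward as an expected function of the maximum is a known method for single stopping problems; see Mordecki [16], Surya [19], Boyarchenko and Levendorskii [6], and Christensen, Salminen, and Ta [7]. For investment at an unbounded rate, see Bank and El Karoui [3] and Sexton [18]. The closest work is that of Long and Zhang [11], who apply the method recursively to multiple stopping of Lévy processes with refraction periods. The induction in Lemma 2.5 below builds on this idea. Bar-Ilan and Strange [4] solve a two-stage model with lags, and Aïd et al. [2] a model with a fixed delivery delay. The Darboux transformation of diffusions is studied by Kuznetsov and Yuan [10]. To our knowledge, the reduction of the continuous control problem to one stopping problem, the role of the dual process in it, and the results of section 4 are new.

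The reduction is proved in section 2. In section 3 we construct the dual process and treat the model of [12]. Section 4 answers the three questions on capacity expansion, and section 5 discusses the limits of the method.

## 2. Reduction of the control problem to a stopping problem

Let the demand $X$ be a conservative Hunt process on a Borel set $E\subset\mathbb R^d$, with Borel transition function $P_t$. We order $E$ coordinatewise, and call $B\subset E$ *increasing* if its indicator $I_B$ is nondecreasing. The discount rate is $\eta>0$.

Let $Y$ be an independent càdlàg Markov process on a Polish space $F$, with Borel transition function. We interpret $Y_s$ as the state of the project after $s$ units of work, and its jumps as completions. Let $\mu(ds)$ be Lebesgue measure plus a unit mass at each jump time of $Y$. For a Borel function $g$ on $F\times F\times E$, write $g_s(x)=g(Y_{s-},Y_s,x)$. Thus $g(y,y,x)$ is the reward per unit of work, usually negative, and $g(y',y,x)$ is the reward for a jump from $y'$ to $y$.

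The controller works at a rate $u_t\in[0,1]$. As in [13], we describe a policy by the times $T(s)=\inf\{t:\int_0^tu_r\,dr\ge s\}$. Let $(\mathcal H^s_t)_{t\ge0}$ be the usual augmentation of $\sigma(X_r,\,r\le t;\ Y_r,\,r\le s)$. A *schedule* is a left-continuous process $T(s)\in[0,\infty]$ such that $T(0)=0$, $T(s)-s$ is nondecreasing, and each $T(s)$ is an $\mathcal H^s$-stopping time. Define

$$J_T(y,x)=\mathbb E_{y,x}\int_{(0,\infty)}e^{-\eta T(s)}g_s(X_{T(s)})\,\mu(ds),\qquad V=\sup_TJ_T .\tag{2.1}$$

Discounted quantities are zero at time $\infty$. The *relaxed schedules* form the smallest class that contains the schedules and is closed under pointwise monotone limits of sequences. They allow the controller to wait just short of a completion.

We make the following assumptions on demand.

**(A.1)** There is a Markov kernel $\Lambda$ on $E$ such that, for every increasing Borel set $B$ and bounded Borel $f$,
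$$\Lambda(fI_B)(x)=\mathbb E_x\big[e^{-\eta\tau_B}\Lambda f(X_{\tau_B})\big],\qquad\tau_B=\inf\{t\ge0:X_t\in B\}.$$

**(A.2)** There is a conservative càdlàg Markov process $M$ on $E$, with Borel transition function $Q_t$, such that $P_t\Lambda=\Lambda Q_t$ for all $t$.

**(A.3)** Each $Q_t$ maps bounded nondecreasing Borel functions to nondecreasing functions.

We call $M$ the *dual process* and take it independent of $Y$. The kernel $\Lambda$ always acts on the variable $x$. On the reward we assume the following.

**(B.1)** $g$ is continuous in $x$, and $g=\Lambda\gamma$ for a Borel function $\gamma(y',y,x)$ that is nondecreasing in $x$.

**(B.2)** With $\gamma_s$ defined like $g_s$, for some $\eta'<\eta$ and all $(y,x)$,
$$\mathbb E_{y,x}\int\sup_{t\ge s}e^{-\eta't}(\Lambda|\gamma_s|)(X_t)\,\mu(ds)<\infty,\qquad\bar\ell(y,x):=\mathbb E_{y,x}\int e^{-\eta s}|\gamma_s(M_s)|\,\mu(ds)<\infty .$$

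The associated stopping problem is

$$m(y,x)=\sup_\tau\mathbb E_{y,x}U_\tau,\qquad U_t=\int_{(0,t]}e^{-\eta s}\gamma_s(M_s)\,\mu(ds),\tag{2.2}$$

where $\tau\in[0,\infty]$ ranges over the stopping times of $\xi=(Y,M)$.

Put $\delta=2^{-n}$. A *grid schedule* has the form $T(s)=\sigma_k+s-k\delta$ for $k\delta<s\le(k+1)\delta$, where $\sigma_k$ is an $\mathcal H^{k\delta}$-stopping time and $\sigma_{k+1}\ge\sigma_k+\delta$. For a Borel set $B\subset F\times E$, let $T_{B,n}$ be the grid schedule with

$$\sigma_{-1}=-\delta,\qquad\sigma_k=\inf\{t\ge\sigma_{k-1}+\delta:(Y_{k\delta},X_t)\in B\}.$$

It waits for $B$ before each block of work. Write $T_{\epsilon,n}$ when $B=\{m>\epsilon\}$.

**THEOREM 2.1.** *Suppose that (A.1)–(A.3) and (B.1)–(B.2) hold.*

(i) *$V=\Lambda m$, and $m$ is nondecreasing in $x$.*

(ii) *The limit $T^*=\lim_{\epsilon\downarrow0}\lim_{n\to\infty}T_{\epsilon,n}$ exists, is a relaxed schedule, and satisfies $J_{T^*}=V$.*

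(iii) *Let $A_t$ be the work done by time $t>0$ under $T^*$. Suppose that $X$ is continuous at $t$, $Y$ is continuous at $A_t$, and $m$ is continuous at $(Y_{A_t},X_t)$. Then $dA_t/dt=1$ if $m>0$ at this point, and $dA_t/dt=0$ if $m$ vanishes near it.*

(iv) *If $Y$ is a Hunt process, then $T^*(s-)$ is an optimal schedule in the ordinary sense.*

The proof uses four lemmas. Define

$$\ell_n(y,x)=\mathbb E_{y,x}U_\delta,\quad K_nf(y,x)=e^{-\eta\delta}\mathbb E_{y,x}f(Y_\delta,M_\delta),\quad\hat K_nf(y,x)=e^{-\eta\delta}\mathbb E_{y,x}f(Y_\delta,X_\delta).$$

Conditioning on $Y$ and using (A.2) gives

$$\hat K_n\Lambda=\Lambda K_n,\qquad\mathbb E_{y,x}\int_{(0,\delta]}e^{-\eta s}g_s(X_s)\,\mu(ds)=\Lambda\ell_n(y,x).\tag{2.3}$$

The same calculation with $|\gamma|$ on $(0,\infty)$ shows that $\Lambda\bar\ell<\infty$.

**LEMMA 2.2.** *There are Borel functions $0\le m_n\uparrow m\le\bar\ell$, nondecreasing in $x$, such that $m_n=(\ell_n+K_nm_n)^+$. Moreover, $m\ge\ell_n+K_nm$.*

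*Proof.* The $j$th iterate of $f\mapsto(\ell_n+K_nf)^+$, started from $0$, is the value of (2.2) over stopping times in $\{0,\delta,\dots,j\delta\}$. These iterates increase, are bounded by $\bar\ell$, and are nondecreasing in $x$ by (A.3) and (B.1). Their limit $m_n$ satisfies the stated equation.

The process $U$ is right-continuous and has integrable total variation. Rounding a stopping time up to the grid and truncating it therefore shows that $m_n\uparrow m$. For $n'\ge n$, iterating $m_{n'}\ge\ell_{n'}+K_{n'}m_{n'}$ gives $m_{n'}\ge\ell_n+K_nm_{n'}$. Now let $n'\to\infty$. $\square$

**LEMMA 2.3.** *If relaxed schedules $T_j$ converge monotonically to $T$, then $J_{T_j}\to J_T$.*

*Proof.* Let $S$ be a constant or a jump time of $Y$. Each $T_j(S)$ is a stopping time for the filtration of $X$ enlarged by the independent $\sigma$-field $\sigma(Y)$. This is true of schedules by left-continuity, and it is preserved by monotone limits.

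On $\{T(S)<\infty\}$ we thus have $X_{T_j(S)}\to X_{T(S)}$ almost surely, by quasi-left-continuity for increasing limits and by right-continuity for decreasing limits. Where $T(s)=\infty$, the integrand in (2.1) tends to zero because $\eta'<\eta$. The integrands therefore converge almost everywhere for $d\mathbb P\,d\mu$, and (B.2) dominates them. $\square$

**LEMMA 2.4.** *Every relaxed schedule satisfies $J_T\le\Lambda m$.*

*Proof.* Put $W=\Lambda m$. For an increasing set $B$, (A.1) gives $\Lambda I_B(x)=\mathbb E_xe^{-\eta\tau_B}$. Hence, for a stopping time $\sigma$, the variable $e^{-\eta\sigma}\Lambda I_B(X_\sigma)$ is the conditional expectation of the discount factor at the first entrance to $B$ from time $\sigma$ on. That factor is nonincreasing in $\sigma$. Integrating over the level sets of $m(y,\cdot)$, we obtain, for $\mathcal H^s$-stopping times $\sigma\le\sigma'$,

$$\mathbb E\,e^{-\eta\sigma'}W(Y_s,X_{\sigma'})\le\mathbb E\,e^{-\eta\sigma}W(Y_s,X_\sigma).\tag{2.4}$$

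Consider a grid schedule. Let $b_k$ be the expected discounted reward of block $k$, and let $a_k=\mathbb E\,e^{-\eta\sigma_k}W(Y_{k\delta},X_{\sigma_k})$. Apply (2.4) to $\sigma_k+\delta\le\sigma_{k+1}$, and then the Markov property, (2.3), and Lemma 2.2:

$$b_k+a_{k+1}\le\mathbb E\,e^{-\eta\sigma_k}\Lambda(\ell_n+K_nm)(Y_{k\delta},X_{\sigma_k})\le a_k .$$

Since $a_0\le W(y,x)$ and $a_k\ge0$, summation gives $J_T\le W$.

For any schedule $T$, the grid schedules with $\sigma_k=T(k\delta)$ increase to $T$, since $T(s)-s$ is nondecreasing and left-continuous. Lemma 2.3 extends the bound first to schedules and then to relaxed schedules. $\square$

The next lemma is the central identity: waiting outside a set corresponds to abandonment of the dual problem outside the same set.

**LEMMA 2.5.** *Let $B\subset F\times E$ be a Borel set whose sections $B_y$ are increasing. Let $\tau$ be the first multiple of $\delta$, including $0$, at which $\xi\notin B$. Then $J_{T_{B,n}}=\Lambda v$, where $v(y,x)=\mathbb E_{y,x}U_\tau$.*

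*Proof.* Let $J_j$ be the expected reward of the first $j$ blocks, and let $v_j=\mathbb EU_{\tau\wedge j\delta}$. Then $J_0=v_0=0$, and

$$v_{j+1}=I_B(\ell_n+K_nv_j),\qquad J_{j+1}(y,x)=\mathbb E_x\big[e^{-\eta\tau_{B_y}}(\Lambda\ell_n+\hat K_nJ_j)(y,X_{\tau_{B_y}})\big].$$

If $J_j=\Lambda v_j$, then $\Lambda\ell_n+\hat K_nJ_j=\Lambda(\ell_n+K_nv_j)$ by (2.3). Assumption (A.1), which extends to functions dominated by $\bar\ell$, now gives $J_{j+1}=\Lambda v_{j+1}$. Let $j\to\infty$ by dominated convergence. $\square$

*Proof of Theorem 2.1.* Fix $\epsilon>0$ and an initial state. Let $\tau_n$ be the first grid time at which $m(\xi)\le\epsilon$, and $\rho_n$ the first at which $m_n(\xi)=0$. We first show that

$$\liminf_n\mathbb EU_{\tau_n}\ge m-\epsilon .\tag{2.5}$$

By Lemma 2.2, on the grid $U_t+e^{-\eta t}m(\xi_t)$ is a supermartingale, and $U_t+e^{-\eta t}m_n(\xi_t)$ stopped at $\rho_n$ is a martingale. Put $\Xi_t=\int_{(t,\infty)}|dU|$. Both processes are dominated by conditional expectations of $\Xi_0$, and $\mathbb E\,e^{-\eta t}\bar\ell(\xi_t)=\mathbb E\,\Xi_t\to0$. Optional stopping thus applies at possibly infinite times. It gives $m_n=\mathbb EU_{\rho_n}$, and hence

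$$\epsilon\,\mathbb E[e^{-\eta\rho_n};\rho_n<\tau_n]\le\mathbb E\,e^{-\eta\rho_n}m(\xi_{\rho_n})\le m-m_n\to0 .$$

For each $t$,

$$\mathbb E|U_{\tau_n}-U_{\tau_n\wedge\rho_n}|\le\mathbb E[\Xi_0;\ \rho_n<\tau_n,\ \rho_n\le t]+\mathbb E\,\Xi_t ,$$

and the probability of the event on the right tends to zero. So the left side tends to zero. At time $\tau_n\wedge\rho_n$ we have $m_n(\xi)\le\epsilon$, whence $\mathbb EU_{\tau_n\wedge\rho_n}\ge m_n-\epsilon$. This proves (2.5).

Lemma 2.5 and Fatou's lemma, with lower bound $-\bar\ell$, give $\liminf_nJ_{T_{\epsilon,n}}\ge\Lambda m-\epsilon$. With Lemma 2.4 this proves (i).

The first entrance to a set from time $t$ on is nondecreasing in $t$, and is delayed if the set is made smaller. By induction over the grid, $T_{\epsilon,n}$ is therefore nondecreasing in both $n$ and $\epsilon$. Two applications of Lemma 2.3 give (ii).

For (iii), the work processes of $T_{\epsilon,n}$ are $1$-Lipschitz and converge to $A$ in the iterated limit. Suppose $m(Y_{A_t},X_t)>0$. Then there is a neighborhood of $t$ in which $T_{\epsilon,n}$ never waits, for small $\epsilon$ and then large $n$. Suppose instead that $m$ vanishes near the point. Then there is a neighborhood in which $T_{\epsilon,n}$ begins no block, and so performs at most $\delta$ units of work. Pass to the limit.

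For (iv), consider the filtration of $Y$ enlarged by $\sigma(X)$. In it $Y$ is quasi-left-continuous, and $T^*$ is predictable, being obtained by limits of left-continuous adapted processes. The set $\{s:T^*(s)\ne T^*(s-)\}$ is predictable and has countable sections, so almost surely it contains no jump time of $Y$. It is therefore $\mu$-null, and the schedule $T^*(s-)$ earns the same reward as $T^*$. $\square$

*Remark.* The intertwining is forced by the conclusion. If the only reward is a single completion after $t$ units of work, with $\gamma\ge0$ bounded and nondecreasing, then $V=e^{-\eta t}P_t\Lambda\gamma$ and $m=e^{-\eta t}Q_t\gamma$.

## 3. Construction of the dual process

Let $\zeta$ be an independent exponential time of rate $\eta$, and put $\bar X=\sup_{t\le\zeta}X_t$. Let $\Lambda(x,\cdot)$ be the law of $\bar X$ under $\mathbb P_x$, and let $Rf(x)=\mathbb E_x\int_0^\infty e^{-\eta t}f(X_t)\,dt$. We consider three classes of demand.

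**(C.1)** $X$ is a Lévy process on $\mathbb R$.

**(C.2)** $X$ has nondecreasing paths in $E\subset\mathbb R^d$, and $P_t$ preserves nondecreasing functions.

**(C.3)** $X$ is a regular diffusion without killing on $(x_-,x_+)$, with generator $(d/d\nu)(d/dS)$, where $S$ and $\nu$ have positive continuous densities. Both endpoints are inaccessible, and $x_+$ is natural.

Under (C.3), let $\psi$ and $\varphi$ be the increasing and decreasing fundamental solutions at rate $\eta$, and write $\psi^+=d\psi/dS$. We use the following facts from [5, Chapter II]:

$$d\psi^+=\eta\psi\,d\nu,\qquad\psi^+(x_-)=0,\qquad\psi(x_+)=\psi^+(x_+)=\infty .$$

Also, $\mathbb P_x(\bar X\ge a)=\psi(x)/\psi(a)$ for $a\ge x$, and $R$ has density $\psi(x\wedge x')\varphi(x\vee x')/\omega$ with respect to $\nu$, where $\omega=\psi^+\varphi-\psi\varphi^+$ is constant.

**THEOREM 3.1.** *Each of (C.1)–(C.3) implies (A.1)–(A.3). Under (C.1) or (C.2), $M$ has the same law as $X$. Under (C.3), $M$ is the diffusion with scale and speed*

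$$d\tilde S=(\psi/\psi^+)^2\,d\nu,\qquad d\tilde\nu=(\psi^+/\psi)^2\,dS .\tag{3.1}$$

*In each case $\eta R=\Lambda N$ for a Markov kernel $N$ that preserves nondecreasing functions.*

*Proof.* Let $B$ be increasing. Up to null sets, $\{\bar X\in B\}=\{\tau_B<\zeta\}$, and on this event $\bar X$ is the supremum over $[\tau_B,\zeta]$. This is immediate under (C.2), where $\bar X=X_\zeta$, and for open half-lines. For $B=[a,\infty)$, apply quasi-left-continuity to the entrance times of $(a-1/j,\infty)$. The strong Markov property and the lack of memory of $\zeta$ now give (A.1).

*Case 1: (C.1).* The operators $P_t$ and $\Lambda$ are convolutions, so they commute and are monotone. The Wiener–Hopf factorization [17, section 45] states that $X_\zeta-X_0$ is distributed as the sum of independent copies of $\bar X-X_0$ and $\inf_{t\le\zeta}X_t-X_0$. We may therefore take $N(x,\cdot)$ to be the law of the infimum.

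*Case 2: (C.2).* Here $\Lambda=\eta R$ commutes with $P_t$, and $N$ is the identity.

*Case 3: (C.3).* We have the first of the following formulas, and take the second as a definition:

$$\Lambda f(x)=\psi(x)\int_x^{x_+}f\,\frac{d\psi}{\psi^2},\qquad Nf(x)=\frac1{\psi^+(x)}\int_{x_-}^xf\,d\psi^+ .$$

Since $Nf(x)$ is an average of $f$ over $(x_-,x)$, the kernel $N$ is Markov and preserves nondecreasing functions. For bounded continuous $f$, differentiation of the formula for $R$ gives $d(\eta Rf/\psi)=-Nf\,d\psi/\psi^2$. Integrating up to $x_+$ yields $\eta R=\Lambda N$.

Let $\tilde{\mathcal G}=(d/d\tilde\nu)(d/d\tilde S)$. Suppose that continuous functions $f,u,v$ satisfy

$$d(u/\psi)=-f\,d\psi/\psi^2,\qquad d(\psi^+v)=u\,d\psi^+ .\tag{3.2}$$

Then

$$du=(u-f)\frac{\psi^+}{\psi}\,dS,\qquad\frac{dv}{d\tilde S}=\eta\,\frac{\psi^+(u-v)}{\psi},\qquad d[\psi^+(u-v)]=\psi^+du .$$

Consequently

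$$d\Big(\frac{dv}{d\tilde S}\Big)=\eta\Big(\frac{\psi^+}{\psi}\Big)^2\big[(u-f)-(u-v)\big]\,dS,\quad\text{that is,}\quad\tilde{\mathcal G}v=\eta(v-f).\tag{3.3}$$

First take $f=0$, $u=\psi$, and $v=1/\psi^++N\psi$. These satisfy (3.2), and $v$ is positive and tends to infinity at both endpoints. Thus $e^{-\eta t}v(M_t)$ is a positive local martingale until $M$ leaves the interval, and it follows that $M$ never does so.

Next take $f$ bounded and continuous, $u=\Lambda f$, and $v=N\Lambda f$. This $v$ is bounded, so (3.3) and Dynkin's formula give $N\Lambda=\eta\tilde R$, where $\tilde R$ is the resolvent of $M$ at $\eta$. Hence

$$R\Lambda=\eta^{-1}\Lambda N\Lambda=\Lambda\tilde R .$$

The resolvent series extends this identity to all rates in $(0,2\eta)$. Uniqueness of Laplace transforms and continuity in $t$ give $P_t\Lambda f=\Lambda Q_tf$, which is (A.2). Finally, (A.3) follows by letting two copies of $M$ coalesce when they meet. $\square$

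If $dX=b(X)\,dt+\sigma(X)\,dB$ with $\sigma$ continuously differentiable, then (3.1) says that $M$ has the same volatility as $X$ and has drift

$$b+\sigma\sigma'+\sigma^2\big(\log(\psi'/\psi)\big)' .$$

This covers, for example, Ornstein–Uhlenbeck demand.

The last statement of Theorem 3.1 supplies the representation in (B.1). If a completion raises the profit flow by $\pi(x)$, with $\pi$ nondecreasing and $R|\pi|<\infty$, then its reward is $R\pi=\Lambda(N\pi/\eta)$. Costs that do not depend on demand are unchanged by $\Lambda$.

We now apply the reduction to the model of [12]. A project needs $\theta$ further units of work, each costing $c$. On completion at time $t$ it pays $ve^{X_t}$, where $X_0=0$. If construction could be abandoned but never suspended, its value would be

$$I(\theta,v)=\sup_\tau\mathbb E\Big[e^{-\eta\theta}ve^{X_\theta}I_{\{\tau\ge\theta\}}-c\int_0^{\tau\wedge\theta}e^{-\eta t}dt\Big].$$

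Let $a(\theta)=\sup\{v:I(\theta,v)=0\}$ be the abandonment threshold.

**COROLLARY 3.2.** *Let $X$ be a Lévy process with $\mathbb Ee^{X_1}<e^\eta$, and put $\kappa=\mathbb Ee^{\bar X}$. The value with suspension is*

$$V(\theta,v)=\mathbb E\,I(\theta,ve^{\bar X}/\kappa),$$

*and the construction region $\{m>0\}$ of Theorem 2.1 is $\{v>\kappa a(\theta)\}$.*

*Proof.* The Wiener–Hopf factorization and $\mathbb Ee^{X_\zeta}<\infty$ give $\kappa<\infty$, and hence $\mathbb E\sup_{t\le1}e^{X_t}<\infty$. Summation over unit intervals shows that $\mathbb E\sup_te^{X_t-\eta't}<\infty$ whenever $\mathbb Ee^{X_1}<e^{\eta'}$. So (B.2) holds. Take $\gamma=e^x/\kappa$ at completion, $\gamma=-c$ before it, and $\gamma=0$ afterward. Then $m=I(\theta,v/\kappa)$ at $x=\log v$. $\square$

For geometric Brownian motion, $\bar X$ is exponential with a rate $\beta>1$, and $\kappa=\beta/(\beta-1)$. The free boundary of [12, 15] is therefore exactly $\beta/(\beta-1)$ times the abandonment boundary. Milne and Whalley [14] obtained the corresponding ratio to the net present value threshold when the only option is to commence, and treated suspension numerically.

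## 4. The capacity expansion problem

We use the model of [9] as stated in [1]. The increase in demand $D_t$ is compound Poisson, with rate $\lambda$ and jumps distributed as $Z\ge0$. Capacity minus demand is denoted by $z$, and incurs cost at rate $h(z)$. A plant costs $C$, adds $L$ to capacity, and is financed at rate $cu_t$ with $u_t\in[0,1]$. The amount invested in the current plant is $y$. We minimize

$$\mathbb E\int_0^\infty e^{-\eta t}\big(h(z_t)+cu_t\big)\,dt,$$

and write $J^*$ for the infimum. We assume the following.

**(D.1)** $h\ge0$ is convex, and for some $k\ge1$ we have $h(z)=O(1+|z|^k)$ and $\mathbb EZ^k<\infty$.

In this section $\theta=C/c$, and $s=(C-y)/c\in(0,\theta]$ denotes the *remaining* work. In the *extended model*, a fully paid plant may be held in the state $s=0$ and commissioned later. Put

$$r(z)=h(z)-h(z+L),\qquad Rf(z)=\mathbb E\int_0^\infty e^{-\eta t}f(z-D_t)\,dt .$$

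The function $r$ is nonincreasing. Let plants be commissioned at times $T_j$, and let $z_j$ be the value of $z$ to which the $j$th plant is added. By telescoping and the strong Markov property, the expected cost is

$$Rh(z)-\mathbb E\Big[\sum_je^{-\eta T_j}Rr(z_j)-c\int_0^\infty e^{-\eta t}u_t\,dt\Big].\tag{4.1}$$

This is a problem of type (C.2), with $\gamma=r/\eta$ at completions and $\gamma=-c$ otherwise. Conditions (B.1)–(B.2) follow from (D.1). We multiply the stopping value by $\eta$ and keep the name $m$. With $t_j=s+j\theta$,

$$m(s,z)=\sup_\tau\mathbb E\Big[\sum_{j\ge0}e^{-\eta t_j}r(z+jL-D_{t_j})I_{\{t_j\le\tau\}}-c(1-e^{-\eta\tau})\Big].\tag{4.2}$$

This function is nonincreasing in $z$ and is $O(1+|z|^k)$. Define

$$m(0,z)=\big(r(z)+m(\theta,z+L)\big)^+,\qquad q(z)=\big(r(z)+m(\theta,z+L)\big)^-,\tag{4.3}$$

$$G(s,z)=\lambda\mathbb E\,m(s,z-Z)-\eta c,\qquad H(s,z)=\int_0^se^{(\lambda+\eta)t}G(t,z)\,dt,\qquad p=I_{\{m=0\}}G^- .$$

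**THEOREM 4.1.** *Suppose that (D.1) holds.*

(i) *$J^*(s,z)=R\big(h-m(s,\cdot)\big)(z)$. The function $m$ is the only nonnegative Borel function of order $1+|z|^k$ satisfying (4.3) and*

$$e^{(\lambda+\eta)s}m(s,z)=H(s,z)+\max\Big\{m(0,z),\,-\min_{0\le t\le s}H(t,z)\Big\}.\tag{4.4}$$

(ii) *In either model, a policy is optimal if and only if the following hold almost surely: $u_t=1$ at almost every time at which $m>0$; $u_t=0$ at almost every time at which $p>0$; and no plant is commissioned where $q>0$.*

(iii) *In the extended model it is optimal to proceed exactly when $m>0$. The original model has an optimal policy from every initial state if and only if there is no $z$ such that $q(z)>0$ and $m(s,z)>0$ for all small $s>0$.*

*Proof.* The formula for $J^*$ is Theorem 2.1(i). Until the first jump of demand, a stopping time agrees with a constant. The first-jump equation for stopping a PDP [8, Chapter 5] therefore expresses $m(s,z)$ as the larger of

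$$\max_{0\le a\le s}\int_0^ae^{-(\lambda+\eta)t}G(s-t,z)\,dt$$

and

$$\int_0^se^{-(\lambda+\eta)t}G(s-t,z)\,dt+e^{-(\lambda+\eta)s}\big(r(z)+m(\theta,z+L)\big).$$

This is (4.4). Its right side is the Skorokhod reflection of $m(0,z)+H(\cdot,z)$ at zero. Thus $m$ is absolutely continuous in $s$, and for each $z$,

$$\partial_sm=G-(\lambda+\eta)m+p\qquad\text{for almost every }s.\tag{4.5}$$

Let $\tilde m$ be another solution, with associated functions $\tilde p,\tilde q$. Let $(s_t,z_t)$ be the state under uninterrupted construction, and let $U_t$ be the bracket in (4.2) with $\tau=t$. By (4.3) and (4.5),

$$U_t+e^{-\eta t}\tilde m(s_t,z_t)+\int_0^te^{-\eta t'}\tilde p(s_{t'},z_{t'})\,dt'+\sum_{t_j\le t}e^{-\eta t_j}\tilde q(z_{t_j-})$$

is a martingale. The growth bound makes it uniformly integrable and makes its second term vanish at infinity. Hence $m\le\tilde m$. If we stop when first $\tilde m\le\epsilon$, the last two terms are zero, so $m\ge\tilde m-\epsilon$. This proves (i).

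Put $W(s,\cdot)=Rm(s,\cdot)$ and $\mathcal Af(z)=\lambda\mathbb E[f(z-Z)-f(z)]$. Applying $R$ to (4.5) and (4.3) gives

$$(\mathcal A-\eta)W=-m,\qquad\partial_sW=-m-c+Rp,\qquad W(\theta,z+L)-W(0,z)=-Rr(z)-Rq(z).$$

Now apply Dynkin's formula to $e^{-\eta t}W(s_t,z_t)$ under an arbitrary policy, in either model, and use (4.1). The expected cost equals

$$Rh(z)-W(s,z)+\mathbb E\int_0^\infty e^{-\eta t}\big[(1-u_t)m+u_tRp\big](s_t,z_t)\,dt+\mathbb E\sum_je^{-\eta T_j}Rq(z_j).\tag{4.6}$$

Both $p$ and $q$ are nonnegative and nondecreasing in $z$. Hence $p/(\lambda+\eta)\le Rp\le p/\eta$, and likewise for $q$. The two expectations in (4.6) therefore vanish exactly under the conditions in (ii). This proves (ii).

Between jumps of demand, the rule in (iii) builds until it meets a zero of the continuous function $m(\cdot,z)$ or completes the plant. It is thus well defined, and in the extended model it satisfies (ii).

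In the original model, use the same rule for $s>0$. Almost surely demand does not jump at the instant at which $s$ reaches $0$. So the rule completes a plant at $z$ only if $m(s,z)>0$ for all small $s>0$. If every such $z$ has $q(z)=0$, the rule is optimal.

Conversely, suppose that $q(z)>0$ and $m(\cdot,z)>0$ on $(0,s_0]$. Start at $(s_0,z)$. On the event that demand does not jump by time $s_0$, the first condition in (ii) forces a completion at $z$. This violates the third condition. $\square$

Formula (4.6) also confirms the value in (i) independently of section 2.

An IUC policy builds when $y$ lies above a threshold depending on $z$. An FRD policy builds when $y<C-w(z)$, where $w$ is nondecreasing. Theorem 4.1 implies that *from $y=0$ an FRD policy is always optimal in the extended model*. Indeed, let

$$w(z)=c\max\{s\in[0,\theta]:m(s,z)=0\},$$

with the convention that the plant is completed and commissioned if this set is empty. The function $w$ is nondecreasing, and $z$ can only decrease while a plant is being built. So the rule in (iii) never passes the largest zero of $m(\cdot,z)$, and it coincides with this FRD policy.

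For general initial states the situation is entirely different.

**THEOREM 4.2.** *Let $Z\equiv1$ and $L=1$, and let $\lambda,\eta,c,C>0$ be arbitrary. Given disjoint finite sets $S_0,S_1\subset(0,\theta)$, there is a convex $h\ge0$ of linear growth, with $h(0)=0$, such that $p(\cdot,0)>0$ near each point of $S_0$ and $m(\cdot,0)>0$ near each point of $S_1$.*

By Theorem 4.1(ii), an optimal policy at $z=0$ must then wait near $S_0$ and build near $S_1$. With three alternating points, no IUC or FRD policy is optimal from all initial states.

*Proof.* Choose a $C^1$ function $\Pi$ on $[0,\theta]$ with $\Pi(0)=0$ and the following properties. At points of $S_1$, $\Pi'>0$. At each $s\in S_0$, $\Pi'(s)<0$ and $\Pi(s)<\Pi(t)$ for all $t<s$. These properties are stable under small $C^1$ perturbations, so we may take $\Pi$ to be a polynomial.

Let $\rho=1+\eta/\lambda$. For integer $z$, define $\tilde m(s,z)=0$ if $z\ge1$, and

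$$\tilde m(s,0)=\epsilon e^{-(\lambda+\eta)s}\Big(\Pi(s)-\min_{t\le s}\Pi(t)\Big),$$

$$\tilde m(s,-j)=c(\rho^j-1)+\epsilon\lambda^{-j}e^{-(\lambda+\eta)s}\Pi^{(j)}(s),\qquad j\ge1 .$$

Put $r(z)=\tilde m(0,z)-\tilde m(\theta,z+1)$ for $z\le-1$, and $r(z)=-c$ for $z\ge0$.

When $\epsilon=0$ we have $r(-j)=c\rho^{j-1}(\rho-1)$, which is positive and strictly increasing in $j$. Only finitely many values of $r$ depend on $\epsilon$. For small $\epsilon>0$, therefore, $r$ is nonincreasing, $r(-1)>0$, $\tilde m>0$ for $z\le-1$, and $\lambda\tilde m(s,0)<\eta c$.

Differentiation shows that $\tilde m$ satisfies (4.5) with $p=0$ for $z\le-1$. At $z=0$ we have $H=\epsilon\Pi$, and for $z\ge1$ we have $G<0$. Thus (4.3) and (4.4) hold at every integer $z$.

The martingale argument of Theorem 4.1(i) still applies. Indeed, $\tilde m$ and $r$ are $O(1+\rho^{-z})$, we have $\mathbb E\rho^{D_t}=e^{\eta t}$, and uninterrupted construction adds a unit of capacity every $\theta$ units of time. The discounted expectations therefore decay geometrically. Hence $\tilde m$ is the value (4.2) for this $r$.

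Now let $h_n$ be the piecewise linear function with $h_n(0)=0$ and $h_n(z)-h_n(z+1)=\min\{r(z),n\}$ at the integers. It is convex, nonnegative, and of linear growth. By monotone convergence in (4.2), the corresponding values $m^{(n)}$ increase to $\tilde m$. In particular, $m^{(n)}(0,0)=0$.

By Dini's theorem, $m^{(n)}(\cdot,-1)$ converges uniformly, so $H^{(n)}(\cdot,0)\to\epsilon\Pi$ in $C^1$. For large $n$ the function $H^{(n)}(\cdot,0)$ has the properties required of $\Pi$, and (4.4) gives the assertion with $h=h_n$. $\square$

As an illustration we solve the example computed in [1] and [9]. Here $Z\equiv1$, $L=C=c=1$, $\lambda=0.8$, $\eta=0.05$, and $h(z)=1.5|z|$, with $z$ an integer. Let $a=1.5/(1-e^{-\eta})$, and let $\alpha\approx0.18535$ be the positive root of $\alpha=\eta+\lambda(1-e^{-\alpha})$. Then

$$m(s,z)=ae^{-\eta s}-1-(a-1)e^{-\alpha(s-z)},\qquad z\le0 .$$

For $z\ge1$, $m(s,z)$ vanishes up to the solution $w(z)$ of $\lambda m(w(z),z-1)=\eta$, with $w(z)=1$ if there is no solution. Beyond that point,

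$$m(s,z)=\int_{w(z)}^se^{-(\lambda+\eta)(s-t)}\big(\lambda m(t,z-1)-\eta\big)\,dt .$$

Equations (4.3) and (4.4) are checked by substitution. For $z\ge0$, (4.3) requires $m(1,z+1)\le1.5$, which holds because $m(1,z+1)\le m(1,1)\approx1.09$. The thresholds compare as follows, and $w(z)=1$ for $z\ge4$.

| | $w(1)$ | $w(2)$ | $w(3)$ |
|---|---|---|---|
| Formulas above | 0.0157 | 0.2218 | 0.6597 |
| [9], as reported in [1] | 0.0158 | 0.2225 | 0.6612 |
| [1], constrained model | 0.06 | 0.22 | 0.62 |

The earlier computations truncate the range of $z$. Since $q(0)\approx0.41$ and $m(s,0)>0$ for $s>0$, Theorem 4.1(iii) also accounts for the failure of existence observed in [9].

## 5. Concluding remarks

Under the assumptions of section 2, all the decisions to suspend and resume a project are determined by one abandonment problem. This requires no convexity in the amount invested, no prior assumption on the shape of the policy, and no restriction on how the project approaches completion.

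Section 4 was confined to the classical model. Subject to (B.1)–(B.2), Theorems 2.1 and 3.1 also solve the capacity expansion problem with two-sided Lévy or diffusion demand, and with random plant costs. If those costs are independent and have a bounded hazard rate, the project is a Hunt process. An ordinary optimal policy then exists by Theorem 2.1(iv).

Three restrictions remain. Suspension must be free, cost must be linear in the rate of work, and the controller cannot choose which project to build next. Removing the last would require a further idea, since a maximum over projects does not commute with $\Lambda$. It would also be useful to determine which other demand processes admit a dual satisfying (A.2)–(A.3).
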